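\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Expect}{\operatorname{\mathbb{E}}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Comparison Inequality for\\ Max-Min Margin Markov Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-min margin Markov networks ($\operatorname{M^4N}$) learn a structured predictor by minimizing a convex surrogate of the task loss. Their statistical guarantees rest on a theorem of Nowak-Vila, Bach and Rudi, which bounds the excess risk by an explicit constant times the excess surrogate risk. The original proof goes through dual cell complexes, normal cones and a sequence of linear programs. We prove the same theorem, with the same decoding and the same constant, in a few lines from a saddle point of one matrix game. The argument also works under a weaker assumption that involves only the moments of the output embedding. As by-products, we show that the constant is optimal, and that a bound announced for rankings does not hold.
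\end{abstract}

\section{Introduction}\label{sec:introduction}

In structured prediction, a learner chooses among finitely many outputs, such as sequences or matchings, and pays a loss that depends on how its choice differs from the truth. This discrete loss is hard to optimize, so one usually fits scores with a convex surrogate and predicts the output of highest score. A \emph{comparison inequality} justifies the procedure by bounding the excess risk of the prediction in terms of the excess surrogate risk of the scores.

The max-margin surrogate \citep{taskar} admits no such inequality in general \citep{liu}. The max-min surrogate, which appeared for multi-class problems in the work of \citet{fathony16,fathony18} and \citet{duchi}, behaves better. \citet{nowak20} developed it for structured outputs and proved a linear comparison inequality with an explicit constant (their Theorem~3.3). This is the central theorem of their paper. Their finite-sample bounds follow by combining it with estimates on the surrogate problem, which we do not revisit. Its proof takes up their Appendices~B and~C.1--C.4.

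Recently, \citet{cao} obtained linear bounds for a class of surrogates that contains the max-min loss. They observe that the excess surrogate risk dominates the excess risk of a certain randomized prediction, and they change the decoding so that it returns the most likely value of this prediction. We show that, under the assumptions of \citet{nowak20}, the ordinary highest-score output already has large probability under the randomized prediction. Our contributions are the following:
\begin{itemize}
\item[-] We prove the comparison inequality in Theorem~\ref{th:comparison}. The only external result used is the minimax theorem for matrices.
\item[-] We obtain from the same argument the version under a moment assumption (Theorem~\ref{th:moments}), which \citet{nowak20} announce after their theorem.
\item[-] We show that the constant cannot be improved and equals the refined constant of their Theorem~C.8, which is therefore recovered as well (Appendix~\ref{app:sharp}). We also give a counterexample to the constants they state for rankings (Appendix~\ref{app:ranking}).
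\end{itemize}
The proofs of the two theorems do not use the appendices.

\section{Surrogate Methods for Structured Prediction}\label{sec:setting}

\paragraph{Setting.} Let $\calY$ be a finite set with an embedding $\phi:\calY\to\R^k$, and let $\rho$ be a distribution on $\calX\times\calY$. The loss has the form $L(y,z)=\phi(y)^\top A\phi(z)$ with $A\in\R^{k\times k}$. We omit a possible additive constant, which has no effect on excess risks. A vector $v\in\R^k$ gives the output $z$ the score $v(z):=v^\top\phi(z)$, and it is decoded as
\[
d(v)\in\argmax_{z\in\calY}\,v(z),
\]
with any measurable rule for ties. The risk of a predictor $f:\calX\to\calY$ is $\calE(f)=\Expect_{(x,z)\sim\rho}L(f(x),z)$.

\paragraph{Notation.} Let $\Delta$ be the simplex of probabilities on $\calY$, with vertices $e_y$. We extend functions on $\calY$ linearly in each argument, so that
\[
\phi(\alpha)=\sum_z\alpha_z\phi(z),\qquad v(\alpha)=v^\top\phi(\alpha),\qquad L(\beta,\alpha)=\phi(\beta)^\top A\phi(\alpha).
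\]
For $q\in\Delta$, the Bayes risk, the set of optimal outputs and the excess conditional risk are
\[
\ell(q)=\min_{t\in\calY}L(t,q),\qquad y^\star(q)=\argmin_{t\in\calY}L(t,q),\qquad \delta\ell(t,q)=L(t,q)-\ell(q)\geq0.
\]
We fix a measurable $f^\star$ with $f^\star(x)\in y^\star(\rho(\cdot|x))$. It minimizes $\calE$.

\paragraph{Matrix games.} We use the minimax theorem \citep{neumann} in the following form. If $G:\calY\times\calY\to\R$ and $V=\max_{\alpha\in\Delta}\min_{t\in\calY}G(t,\alpha)$, then there are $\alpha,\beta\in\Delta$ such that $G(\beta,z)\leq V\leq G(t,\alpha)$ for all $t,z\in\calY$.

\section{Max-Min Surrogate Loss}\label{sec:maxmin}

\begin{definition}[Max-min loss]
For $v\in\R^k$ and $z\in\calY$, let
\begin{equation}\label{eq:surrogate}
S(v,z)=\Omega^*(v)-v(z),\qquad\text{where}\quad\Omega^*(v)=\max_{\alpha\in\Delta}\big(\ell(\alpha)+v(\alpha)\big).
\end{equation}
The surrogate risk of a measurable $g:\calX\to\R^k$ is $\calR(g)=\Expect_{(x,z)\sim\rho}S(g(x),z)$.
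\end{definition}

This is Definition~3.1 of \citet{nowak20}, because $\phi(\alpha)$ ranges over the marginal polytope $\calM=\operatorname{hull}(\phi(\calY))$.

\subsection{Fisher Consistency}

We first recall why $S$ and $L$ have the same Bayes risk \citep{duchi,finocchiaro,nowak20}. For $\beta\in\Delta$, let $v_\beta=-A^\top\phi(\beta)$, so that $v_\beta(z)=-L(\beta,z)$.

\begin{lemma}[Bayes risks]\label{lem:bayes}
For all $v\in\R^k$ and $q,\beta\in\Delta$, we have $S(v,q)\geq\ell(q)$ and $S(v_\beta,q)\leq L(\beta,q)$. Consequently, $g^\star(x)=-A^\top\phi(f^\star(x))$ minimizes $\calR$, and $\calR(g^\star)=\calE(f^\star)$.
\end{lemma}
\begin{proof}
For the first inequality, take $\alpha=q$ in \eqref{eq:surrogate}. For the second, $\ell(\alpha)\leq L(\beta,\alpha)$ gives $\Omega^*(v_\beta)\leq0$. The two bounds coincide when $q=\rho(\cdot|x)$ and $\beta=e_{f^\star(x)}$.
\end{proof}

If $L(y,y)<L(y,z)$ whenever $z\neq y$, then also $d\circ g^\star=f^\star$. This is Fisher consistency in the sense of Theorem~3.2 of \citet{nowak20}.

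\subsection{Comparison Inequality}

\begin{theorem}[Comparison inequality; Theorem~3.3 of \citealp{nowak20}]\label{th:comparison}
Let $L$ be symmetric, and let $C>0$ be such that, for all $\alpha\in\Delta$,
\begin{equation}\label{eq:A}
y\in y^\star(\alpha)\quad\Longrightarrow\quad\alpha_y\geq1/C.\tag{A}
\end{equation}
Then, for all $v\in\R^k$ and $q\in\Delta$,
\begin{equation}\label{eq:pointwise}
\delta\ell(d(v),q)\leq C\big(S(v,q)-\ell(q)\big),
\end{equation}
and for all measurable $g:\calX\to\R^k$,
\begin{equation}\label{eq:comparison}
\calE(d\circ g)-\calE(f^\star)\leq C\big(\calR(g)-\calR(g^\star)\big).
\end{equation}
\end{theorem}

\begin{proof}
Fix $v$. By \eqref{eq:surrogate}, the game $G(t,z)=L(t,z)+v(z)$ has value $V=\Omega^*(v)$. Hence there are $\alpha,\beta\in\Delta$ with
\begin{equation}\label{eq:saddle}
L(\beta,z)+v(z)\;\leq\;V\;\leq\;L(t,\alpha)+v(\alpha)\qquad\text{for all }z,t\in\calY.
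\end{equation}
The average of the left side over $z\sim\alpha$ equals the average of the right side over $t\sim\beta$. So the left inequality is tight when $\alpha_z>0$, and the right one is tight when $\beta_t>0$. In particular, $\beta_t>0$ implies $t\in y^\star(\alpha)$.

\medskip\noindent
\textbf{1st step. Every output $y$ of highest score has $\beta_y\geq1/C$.}
Pick any $z\in y^\star(\beta)$. Then
\[
z\in y^\star(\beta)
\;\overset{\text{(A)}}{\Longrightarrow}\;\beta_z>0
\;\Longrightarrow\;z\in y^\star(\alpha)
\;\overset{\text{(A)}}{\Longrightarrow}\;\alpha_z>0
\;\Longrightarrow\;L(\beta,z)+v(z)=V.
\]
Since $v(y)\geq v(z)$, it follows that
\begin{equation}\label{eq:key}
L(\beta,y)\leq V-v(y)\leq V-v(z)=L(\beta,z).
\end{equation}
As $L$ is symmetric, this shows that $y\in y^\star(\beta)$, and \eqref{eq:A} gives $\beta_y\geq1/C$.

\medskip\noindent
\textbf{2nd step. Average.}
Averaging the left inequality of \eqref{eq:saddle} over $z\sim q$ gives $S(v,q)\geq L(\beta,q)$. Therefore
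\begin{equation}\label{eq:average}
S(v,q)-\ell(q)\;\geq\;\sum_{t\in\calY}\beta_t\,\delta\ell(t,q)\;\geq\;\frac1C\,\delta\ell(d(v),q),
\end{equation}
which is \eqref{eq:pointwise}. To get \eqref{eq:comparison}, put $v=g(x)$ and $q=\rho(\cdot|x)$ in \eqref{eq:pointwise}, integrate over $x$, and use $\calR(g^\star)=\calE(f^\star)$.
\end{proof}

\paragraph{Constant $\boldsymbol C$ for multi-class.} For the 0-1 loss on $k$ classes, the optimal outputs are the modes, so \eqref{eq:A} holds with $C=k$. This is the constant of \citet[Proposition~5]{duchi}.

\subsection{Comparison Inequality under a Moment Assumption}

For a symmetric loss, \eqref{eq:A} forces $|\calY|\leq k+1$ (Lemma~\ref{lem:rigid}). Larger output spaces call for the weaker assumption below. It is proposed in Section~3.2 of \citet{nowak20}, although the proof in their appendix assumes \eqref{eq:A}.

\begin{theorem}[Moment version]\label{th:moments}
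Theorem~\ref{th:comparison} remains true if \eqref{eq:A} is replaced by
\begin{equation}\label{eq:B}
y\in y^\star(\alpha)\quad\Longrightarrow\quad\alpha'_y\geq1/C\ \text{ for some $\alpha'\in\Delta$ with }\phi(\alpha')=\phi(\alpha).\tag{B}
\end{equation}
\end{theorem}
\begin{proof}
The inequalities \eqref{eq:saddle} and the sets $y^\star(\alpha)$, $y^\star(\beta)$ depend only on $\phi(\alpha)$ and $\phi(\beta)$. We may thus replace either strategy by one with the same moments, and the tightness properties hold for the new pair. Pick $z\in y^\star(\beta)$. By \eqref{eq:B} we may assume $\beta_z>0$, so $z\in y^\star(\alpha)$. By \eqref{eq:B} we may then assume $\alpha_z>0$, so \eqref{eq:key} holds for $y=d(v)$, and $y\in y^\star(\beta)$. By \eqref{eq:B} once more we may assume $\beta_y\geq1/C$. The second step is unchanged.
\end{proof}

\paragraph{Constant $\boldsymbol C$ for decomposable losses.} Let $\calY=\prod_{m=1}^M\calY_m$, with unary embedding $\phi(y)=(e_{y_m})_m$ and loss $L(y,z)=\frac1M\sum_mL_m(y_m,z_m)$. Suppose that each $L_m$ is symmetric and satisfies \eqref{eq:A} with constant $C_m$, and let $C=\max_mC_m$. If $y\in y^\star(\alpha)$, then $y_m$ is optimal for the $m$-th marginal of $\alpha$. This marginal can therefore be written as $\frac1Ce_{y_m}+(1-\frac1C)r_m$ for a probability $r_m$. The distribution $\alpha'=\frac1Ce_y+(1-\frac1C)\bigotimes_mr_m$ has the same marginals as $\alpha$, so \eqref{eq:B} holds with this $C$.

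\paragraph{Ranking and matching.} For the Hamming loss on permutations of $M$ items, \citet{nowak20} state that \eqref{eq:A} gives the constant $M!$ and that \eqref{eq:B} gives the constant $M$. This application is incorrect for $M\geq5$. Proposition~\ref{prop:ranking} shows that \eqref{eq:comparison} then fails for every finite $C$, so neither assumption is satisfied.

\section{Comparison with Earlier Proofs}\label{sec:earlier}

\paragraph{The original proof.} \citet{nowak20} describe the minimizers of the conditional surrogate risk by subdifferentials and normal cones, which match a cell complex on $\calM$ with one on $\R^k$. They split the calibration function first over pairs of outputs and then over cells, and discard some of the cells. Each remaining problem is relaxed, dualized and restricted (their Theorems~C.6 and~C.7). A last argument removes the normal cone (Theorem~C.8). Their dual weights play the role of our $\beta$, and they too finish by applying \eqref{eq:A} to these weights. Taking $\beta$ directly from the game that defines $S$ makes all the intermediate constructions unnecessary, and boundary distributions need no special care.

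\paragraph{Randomized predictions.} Reading the loss as a game, and the minimizing strategy as a randomized prediction, is the viewpoint of \citet{fathony16,fathony18}. The first inequality in \eqref{eq:average} is a special case of the lower bound on the surrogate regret in \citet[Section~3.3]{cao}, who use it to analyze the decoding $\argmax_t\beta_t$. What we add is the first step, which connects $\beta$ to the decoding $\argmax_tv(t)$ by complementary slackness.

\paragraph{Other linear bounds.} \citet{duchi} treat the 0-1 loss, and \citet{tan} treat general surrogates that share its Bayes risk. \citet{frongillo} show that every consistent polyhedral surrogate satisfies a linear comparison inequality. Their result takes the consistency of the decoding as a hypothesis and does not identify the constant $C$. For the max-margin loss, \citet{fei} study highest-score decoding by complementary slackness in a transport problem, and they show that it can fail even when the Bayes risks are proportional. Proposition~\ref{prop:ranking} is a failure of the same kind for the max-min loss.

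\section{Conclusion}

The comparison inequality for $\operatorname{M^4N}$ comes from two properties of an optimal strategy $\beta$ in the game that defines the loss: the surrogate dominates the loss of $\beta$, and $\beta$ puts mass at least $1/C$ on the decoded output. Symmetry and assumption \eqref{eq:A} are needed only for the second property. The ranking example shows that symmetry alone does not suffice.

\begin{thebibliography}{99}

\bibitem[Cao et~al.(2025)]{cao}
Y.~Cao, H.~Bao, L.~Feng, and B.~An.
Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel--Young losses.
In \emph{NeurIPS}, 2025. arXiv:2505.09432.

\bibitem[Duchi et~al.(2018)]{duchi}
J.~Duchi, K.~Khosravi, and F.~Ruan.
Multiclass classification, information, divergence and surrogate risk.
\emph{Annals of Statistics}, 46(6B), 2018. arXiv:1603.00126.

\bibitem[Fathony et~al.(2016)]{fathony16}
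R.~Fathony, A.~Liu, K.~Asif, and B.~Ziebart.
Adversarial multiclass classification: A risk minimization perspective.
In \emph{NIPS}, 2016.

\bibitem[Fathony et~al.(2018)]{fathony18}
R.~Fathony, K.~Asif, A.~Liu, M.~A. Bashiri, W.~Xing, S.~Behpour, X.~Zhang, and B.~Ziebart.
Consistent robust adversarial prediction for general multiclass classification.
arXiv:1812.07526, 2018.

\bibitem[Fei and Luo(2026)]{fei}
J.~Fei and J.~Luo.
Common geodesics do not guarantee Fisher consistency of the structured SVM: Minimal counterexamples and a tree-metric classification.
arXiv:2608.27203, 2026.

\bibitem[Finocchiaro et~al.(2019)]{finocchiaro}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner.
An embedding framework for consistent polyhedral surrogates.
In \emph{NeurIPS}, 2019.

\bibitem[Frongillo and Waggoner(2021)]{frongillo}
R.~Frongillo and B.~Waggoner.
Surrogate regret bounds for polyhedral losses.
In \emph{NeurIPS}, 2021. arXiv:2110.14031.

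\bibitem[Liu(2007)]{liu}
Y.~Liu.
Fisher consistency of multicategory support vector machines.
In \emph{AISTATS}, 2007.

\bibitem[Nowak-Vila et~al.(2020)]{nowak20}
A.~Nowak-Vila, F.~Bach, and A.~Rudi.
Consistent structured prediction with max-min margin Markov networks.
In \emph{ICML}, PMLR 119:7381--7391, 2020. arXiv:2007.01012.

\bibitem[Tan and Zhang(2020)]{tan}
Z.~Tan and X.~Zhang.
On loss functions and regret bounds for multi-category classification.
arXiv:2005.08155, 2020.

\bibitem[Taskar et~al.(2003)]{taskar}
B.~Taskar, C.~Guestrin, and D.~Koller.
Max-margin Markov networks.
In \emph{NIPS}, 2003.

\bibitem[von Neumann(1928)]{neumann}
J.~von Neumann.
Zur Theorie der Gesellschaftsspiele.
\emph{Mathematische Annalen}, 100:295--320, 1928.

\end{thebibliography}

\appendix

\section{Optimality of the Constant}\label{app:sharp}

Throughout this section, $|\calY|\geq2$ and $L$ is symmetric and satisfies \eqref{eq:A}. We write $C_0$ for the smallest admissible constant,
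\[
1/C_0=\min\{\alpha_y:\alpha\in\Delta,\ y\in y^\star(\alpha)\},
\]
where the minimum is attained by compactness. We show that $C_0$ is the best constant in Theorem~\ref{th:comparison}, and then that it equals the refined constant of \citet{nowak20}.

\begin{lemma}[Consequences of the assumption]\label{lem:rigid}
Let $H=\{h\in\R^{\calY}:\sum_zh_z=0\}$.
\begin{itemize}
\item[(i)] Exactly one $\alpha^\circ\in\Delta$ satisfies $y^\star(\alpha^\circ)=\calY$, and all its entries are positive.
\item[(ii)] The map $h\mapsto L(\cdot,h)$ is a bijection from $H$ onto $\R^{\calY}$ modulo constant vectors.
\item[(iii)] The points $\phi(y)$ are affinely independent, so $|\calY|\leq k+1$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply the first step of the proof of Theorem~\ref{th:comparison} to $v=0$. Every output has highest score, so $y^\star(\beta)=\calY$. Set $\alpha^\circ=\beta$, whose entries are positive by \eqref{eq:A}.

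Suppose that $L(\cdot,h)$ is constant for some nonzero $h\in H$, and let $\tau$ be the largest number with $\alpha^\circ+\tau h\in\Delta$. At this point all outputs are optimal and one of them has zero mass, which contradicts \eqref{eq:A}. So the map in (ii) is injective, and it is bijective because both spaces have dimension $|\calY|-1$. Injectivity gives the uniqueness in (i). It also gives (iii), since $\phi(h)=0$ implies $L(\cdot,h)=0$.
\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
For any rule for ties and any $C<C_0$, inequality \eqref{eq:pointwise} fails for some $v$ and $q$. Hence \eqref{eq:comparison} fails for some $g$ and $\rho$.
\end{proposition}
\begin{proof}
Choose $\alpha$ and $y\in y^\star(\alpha)$ with $\alpha_y=1/C_0$, and let $\beta=(1-\varepsilon)\alpha+\varepsilon e_y$ with $0<\varepsilon<1$. By \eqref{eq:A} we have $y^\star(e_y)=\{y\}$, so $y^\star(\beta)=\{y\}$. By symmetry, $y$ is the only output of highest score for $v_\beta$.

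Lemma~\ref{lem:rigid} provides $h\in H$ such that $L(\cdot,h)-e_y$ is constant. For small $\tau>0$, the vector $q=\alpha^\circ+\tau h$ lies in $\Delta$, and $\delta\ell(\cdot,q)=\tau e_y$. Thus $\delta\ell(d(v_\beta),q)=\tau$, whereas Lemma~\ref{lem:bayes} gives
\[
S(v_\beta,q)-\ell(q)\leq L(\beta,q)-\ell(q)=\tau\beta_y.
\]
For small $\varepsilon$ we have $C\beta_y<1$, so \eqref{eq:pointwise} fails. For \eqref{eq:comparison}, take $g\equiv v_\beta$ and $\rho(\cdot|x)\equiv q$.
\end{proof}

\paragraph{The refined constant.} Theorem~C.8 of \citet{nowak20} asserts \eqref{eq:pointwise}, under symmetry and \eqref{eq:A}, with a constant $D$ defined as follows. Regard $\ell$ and $y^\star$ as functions of the moments $\mu\in\calM$. Let $\calM_0$ be the set of vertices of the subdivision of $\calM$ into the affine pieces of $\ell$. Let $\calM_0(y)$ consist of the vertices at which $-A^\top\phi(y)$ is a subgradient of $-\ell$ on $\calM$. Then $D=\max_yD_y$, where
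\[
\frac1{D_y}=\min_{\mu\in\calM_0(y)}\ \min_{\alpha:\,y\in y^\star(\alpha)}\ \max_{\beta:\,A^\top\phi(\beta)=A^\top\phi(\alpha)}\ \beta_y
\]
and $\alpha,\beta$ range over the probabilities supported in $y^\star(\mu)$. By the next proposition, their statement is Theorem~\ref{th:comparison} with $C=C_0$.

\begin{proposition}[The two constants agree]
We have $D=C_0$.
\end{proposition}
\begin{proof}
The constraint on $\beta$ implies $L(\beta-\alpha,\cdot)=0$. By symmetry and Lemma~\ref{lem:rigid}(ii), it forces $\beta=\alpha$. The inner maximum is therefore $\alpha_y\geq1/C_0$, so $D\leq C_0$.

By Lemma~\ref{lem:rigid}(i), the cells $\{\mu\in\calM:y\in y^\star(\mu)\}$, $y\in\calY$, intersect in the single point $\mu^\circ=\phi(\alpha^\circ)$, which is thus a vertex. Every $y$ is optimal at $\mu^\circ$, so $\mu^\circ\in\calM_0(y)$ and the support restriction is void there. Hence $1/D_y\leq\min\{\alpha_y:\alpha\in\Delta,\ y\in y^\star(\alpha)\}$ for each $y$, and $D\geq C_0$.
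\end{proof}

\section{A Counterexample for Ranking and Matching}\label{app:ranking}

Let $\calY$ be the set of permutations of $\{1,\dots,M\}$, let $\phi(\sigma)=P_\sigma$ be the permutation matrix, and let $A=-\mathrm{Id}/M$. Up to an additive constant, $L$ is the normalized Hamming loss.

\begin{proposition}[No comparison inequality for permutations]\label{prop:ranking}
If $M\geq5$, there are $q\in\Delta$ and a minimizer $v$ of $S(\cdot,q)$ whose unique output of highest score is not in $y^\star(q)$. Hence \eqref{eq:pointwise} and \eqref{eq:comparison} fail for every finite $C$.
\end{proposition}
\begin{proof}
Write $m=M-1\geq4$. The indices $i,j$ range over $\{2,\dots,M\}$.

\medskip\noindent
\textbf{1st step. The optimal outputs.}
Let $q$ be uniform on the permutations that move $1$. The matrix $\mu=\phi(q)$ has entries $\mu_{11}=0$, $\mu_{1j}=\mu_{j1}=1/m$ and $\mu_{ij}=(m-1)/m^2$. Thus $\langle P_\sigma,\mu\rangle$ equals $1-1/m$ if $\sigma$ fixes $1$, and $2/m+(m-1)^2/m^2=1+1/m^2$ otherwise. So $y^\star(q)$ is exactly the set of permutations that move $1$.

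\medskip\noindent
\textbf{2nd step. A minimizer of the surrogate.}
Let $\beta$ be uniform on the $m$ transpositions $(1\,j)$. They all belong to $y^\star(q)$, so $L(\beta,q)=\ell(q)$. By Lemma~\ref{lem:bayes}, the vector $v=v_\beta$ minimizes $S(\cdot,q)$, and $S(v,q)=\ell(q)$.

\medskip\noindent
\textbf{3rd step. Its decoding.}
We have $v=Q/M$ with $Q=\phi(\beta)$. The nonzero entries of $Q$ are $Q_{1j}=Q_{j1}=1/m$ and $Q_{jj}=(m-1)/m$. For the identity, $\langle P_\sigma,Q\rangle=m-1$, and every other permutation fixing $1$ has a smaller value. If $\sigma$ moves $1$, then
\[
\langle P_\sigma,Q\rangle\leq\frac2m+\frac{(m-1)^2}{m}=m-2+\frac3m<m-1.
\]
So the identity is the unique output of highest score, and it is not in $y^\star(q)$.
\end{proof}

Mixing $q$ in equal parts with the uniform distribution on $\calY$ leaves $y^\star(q)$ unchanged. The same $v$ is therefore a counterexample for a distribution of full support.

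\end{document}
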